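\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\normally}{\mathrel{|\mkern-4mu{\sim}}}
\newcommand{\nnormally}{\mathrel{|\mkern-4mu{\nsim}}}
\def\N{\mathcal{N}}
\def\K{\mathcal{K}}

\title{Transitive reasoning in balanced networks of imprecise probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We extend the coherent propagation rule for Weak Transitivity from three
logically independent events to any number of them. The premises are
g-coherent interval-valued assessments, conditioning events may have probability zero, and
the graph of the premises may have cycles, provided that it is balanced. We
describe all coherent extensions by local inequalities, and we show that this
description fails on every unbalanced graph. When the existential imports are
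precise, both bounds on the conclusion take a nearly linear number of
operations. Finally, we consider arbitrary graphs on $n+1$ events where all
premises and imports are lower bounds. We prove that the uncertainty $U$
accumulated along the best chain exceeds the true maximal uncertainty of the
conclusion by a factor of at most $1+U+\ln(1+nU)$. For $0<U\leq 1$ this factor
is optimal up to an additive constant.
\end{abstract}

\section{Motivation and outline}
The values $p(C|B)=x$ and $p(B|A)=y$ alone say nothing about $p(C|A)$.
Gilio, Pfeifer, and Sanfilippo \cite[Theorem~3]{gps15} added the existential
import $p(A|A\vee B)=t$. For logically independent $A,B,C$, they proved that the
set of coherent extensions to $C|A$ is $[0,1]$ if $t=0$, and otherwise is
\begin{equation}\label{EQ:GPS}
\big[\max\{0,\,xy-(1-t)(1-x)/t\},\ \min\{1,\,(1-x)(1-y)+x/t\}\big].
\end{equation}
A knowledge base, however, usually connects $A$ and $C$ through many terms and
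by many routes. In this paper we ask what replaces (\ref{EQ:GPS}) in that
situation, and how much is lost by following a single route.

Under coherence, later work has treated interval-valued premises, other
syllogistic figures, and Weak Contraposition \cite{cps26,gps16,ps24}; these
rules involve a fixed, small number of events. For conditioning events of
positive probability, sharp three-term rules appear in \cite{adp91,tgk92}, but
iterating them does not in general give sharp bounds. Lukasiewicz
\cite{luk99} proved that computing sharp bounds is NP-hard. He solved the
problem for trees with positive lower bounds in both directions of each edge,
also for certain conjunctive conclusions, which we do not consider. Digraphs of
logical formulas with unconditional probabilities were studied in \cite{ah96}.
Our results concern conditional probabilities, allow zero probabilities
throughout, and apply to a class of graphs which contains all trees and also
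graphs of unbounded treewidth.

After defining balanced networks (Sect.~\ref{SEC:NET}), we prove their
propagation rule (Theorem~\ref{THM:MAIN}), of which (\ref{EQ:GPS}) is the case
of one edge. We also show that balance is necessary for this rule
(Sect.~\ref{SEC:WT}). For precise imports we obtain a fast algorithm and, if the
other premises are lower bounds, an explicit formula (Sect.~\ref{SEC:PRECISE}).
When the imports are lower bounds too, we determine the worst-case loss of the
best chain, which is logarithmic in the number of terms
(Sect.~\ref{SEC:IMPRECISE}). We then apply this result to defaults and negated
defaults (Sect.~\ref{SEC:DEF}).

\section{Imprecise probability assessments on networks}\label{SEC:NET}
An interval-valued assessment on finitely many conditional events is
\emph{g-coherent} if some coherent precise assessment lies in the given
intervals. A \emph{measure} assigns finite non-negative weights to the
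constituents, and it \emph{charges} an event if it gives it positive weight. We
use the standard characterization of coherence by zero layers (see
\cite{cs02}), in the following form.

\begin{lemma}\label{LEM:LAYERS}
An assessment $(I_1,\ldots,I_s)$ on $(E_1|H_1,\ldots,E_s|H_s)$ is g-coherent if
and only if there is a finite sequence of measures such that every $H_j$ is
charged by one of them, and the first measure $\mu$ which charges $H_j$
satisfies $\mu(E_jH_j)/\mu(H_j)\in I_j$.
\end{lemma}
We say that such a sequence \emph{represents} the assessment. Throughout, the
\emph{terms} $B_0=A,B_1,\ldots,B_n=C$, with $n\geq1$, are logically independent
events. We write $a^+=\max\{a,0\}$.

\begin{definition}
A \emph{network} $\N$ assigns a non-empty interval
$[\alpha_{uv},\beta_{uv}]\subseteq[0,1]$ to each $B_v|B_u$, for distinct
$u,v\in\{0,\ldots,n\}$. A pair $(u,v)$ with $\alpha_{uv}>0$ is a \emph{link},
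written $u\to v$. The network is \emph{affirmative} if $\beta_{uv}=1$ for all
$u,v$.
\end{definition}
The \emph{vacuous} interval $[0,1]$ stands for the absence of a premise. We
denote by $N$ the number of non-vacuous intervals.

\begin{definition}
The \emph{graph} of $\N$ has vertices $1,\ldots,n$, and $\{u,v\}$ is an edge if
the interval on $B_v|B_u$ or that on $B_u|B_v$ is non-vacuous. An edge is
\emph{affirmative} if $\beta_{uv}=\beta_{vu}=1$, \emph{negative} if
$\alpha_{uv}=\alpha_{vu}=0$, and \emph{mixed} otherwise. The graph, and $\N$, are
\emph{balanced} if every cycle has no mixed edge and an even number of negative
edges.
\end{definition}
As $0$ is not a vertex, balance does not restrict the premises on $B_v|A$ and
$A|B_v$. Every affirmative network is balanced, and so is every network whose
graph is a forest.

Deleting the mixed edges of a balanced graph leaves connected components, which
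we call \emph{clusters}. The mixed edges join the clusters into a forest. By
Harary's theorem \cite{har53}, each cluster splits into two classes (one
possibly empty) such that its negative edges are exactly its edges between the
classes.

\begin{remark}\label{REM:GCOH}
An affirmative network is g-coherent, because the unit weight on
$B_0B_1\cdots B_n$ represents it. A network whose intervals are vacuous for all
$u>v$ is also g-coherent. Indeed, let $\nu_u$ be the probability under which
$B_0,\ldots,B_{u-1}$ are false, $B_u$ is true, and the $B_v$ with $v>u$ are
independent with probabilities $\alpha_{uv}$. Then $(\nu_n,\ldots,\nu_0)$
represents the network.
\end{remark}

\begin{definition}
The \emph{import} of $B_v$ is $p(A|A\vee B_v)$. A pair
$(y,t)\in[0,1]^n\times[0,1]^n$ is \emph{admissible} if $\N$, together with
$p(B_v|A)=y_v$ and $p(A|A\vee B_v)=t_v$ for $v=1,\ldots,n$, is g-coherent.
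\end{definition}
Our \emph{premises} consist of a network and of constraints
$t_v\in[\tau_v,\sigma_v]\subseteq[0,1]$ on the imports, which may be vacuous. We put
$\tau_0=1$. The set $\Sigma$ of coherent extensions of the premises to $C|A$
consists of the values $y_n$ of the admissible pairs which satisfy these
constraints.

\section{Weak Transitivity: Propagation in balanced networks}\label{SEC:WT}
Given $(y,t)$, we put $y_0=t_0=1$ and $T=\{v:t_v>0\}$. For $v\in T$ let
\[
r_v=(1-t_v)/t_v,\qquad m_v=y_v+r_v,
\]
and for $v\notin T$ let $r_v=\infty$. We consider the following system (W),
where $(u,v)$ ranges over the ordered pairs of distinct elements of
$\{0,\ldots,n\}$:
\begin{align}
\alpha_{uv}m_u&\leq\min\{y_u,y_v\}+\min\{r_u,r_v\} &&\text{if } u\in T;
\tag{W1}\label{W1}\\
y_u+y_v-1&\leq\beta_{uv}m_u &&\text{if } u\in T;\tag{W2}\label{W2}\\
\alpha_{uv}m_u&\leq\beta_{vu}m_v &&\text{if } u,v\in T;\tag{W3}\label{W3}\\
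\alpha_{uv}&=0 &&\text{if } u\notin T,\ v\in T.\tag{W4}\label{W4}
\end{align}

\begin{remark}\label{REM:VOID}
If $\alpha_{uv}=0$, only (\ref{W2}) can fail. If $\beta_{uv}=1$, then (\ref{W2})
holds. If $\beta_{vu}=1$, then (\ref{W3}) follows from (\ref{W1}). In
particular, for affirmative networks (W) reduces to (\ref{W1}) and (\ref{W4})
on the links.
\end{remark}

The next lemma is a geometric form of a known fact: for binary variables on a
balanced signed graph, pairwise consistency gives a tight relaxation (see
\cite{wrs16}). The idea of exempting one variable from balance, here $A$, also
occurs in \cite{wrs16}.

\begin{lemma}\label{LEM:ARCS}
Consider a balanced graph, a number $L>0$, and $a_1,\ldots,a_n\in[0,L]$. For
each edge $e$ let $\lambda_e\in[0,1]$, with $\lambda_e=1$ if $e$ is affirmative
and $\lambda_e=0$ if $e$ is negative. Then a circle of length $L$ has arcs of
lengths $a_1,\ldots,a_n$ such that, for each edge $e=\{u,v\}$, the arcs of $u$
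and $v$ overlap in length
\[
\lambda_e\min\{a_u,a_v\}+(1-\lambda_e)(a_u+a_v-L)^+ .
\]
\end{lemma}
\begin{proof}
In each cluster, take the arcs $[0,a_v]$ for one class and $[L-a_v,L]$ for the
other. This gives the required overlaps inside the clusters, and they are kept
when a whole cluster is rotated. Under rotation, the overlap of two arcs varies
continuously and attains both $\min\{a_u,a_v\}$ and $(a_u+a_v-L)^+$. Root each
tree of clusters. Going outwards from the roots, rotate each cluster until the
mixed edge to its parent has the required overlap.\qed
\end{proof}

\paragraph{Every admissible pair satisfies (W).}
Let $(y,t)$ be admissible for an arbitrary network, and take a representing
sequence. Let $\mu$ be its first measure which charges $A$, scaled so that
$\mu(A)=1$. Then $\mu(AB_v)=y_v$ for all $v$. If $u\in T$, the first measure
which charges $A\vee B_u$ also charges $A$, and so it is $\mu$. Hence
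$\mu(\neg AB_u)=r_u$ and $\mu(B_u)=m_u$, and no earlier measure charges $B_u$.
It follows that
\begin{equation}\label{EQ:LOCAL}
\alpha_{uv}m_u\leq\mu(B_uB_v)\leq\beta_{uv}m_u\qquad(u\in T,\ v\neq u),
\end{equation}
the case $m_u=0$ being trivial. The Fr\'echet bounds on $A$ and on $\neg A$ give
\[
y_u+y_v-1\leq\mu(B_uB_v)\leq\min\{y_u,y_v\}+\min\{r_u,r_v\}.
\]
Together with (\ref{EQ:LOCAL}), this yields (\ref{W1})--(\ref{W3}). If
$u\notin T$, the first measure which charges $A\vee B_u$ does not charge $A$.
Thus it precedes $\mu$, it is the first to charge $B_u$, and it charges no $B_v$
with $v\in T$. This yields (\ref{W4}).

\paragraph{Every solution of (W) is admissible.}
Now let $\N$ be balanced and g-coherent, and let $(y,t)$ satisfy (W).

\emph{Step 1.} We construct the first measure which charges $A$. Put
$R=\max_{v\in T}r_v$ and $b_v=\min\{r_v,R\}$. Then
$\min\{b_u,b_v\}=\min\{r_u,r_v\}$ whenever $u\in T$. For $u\neq v$ let
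\[
J_{uv}=\big[(y_u+y_v-1)^+,\ \min\{y_u,y_v\}+\min\{b_u,b_v\}\big].
\]
Let $K_{uv}=[\alpha_{uv}m_u,\beta_{uv}m_u]$ if $u\in T$, and
$K_{uv}=\mathbb{R}$ otherwise. By (\ref{W1})--(\ref{W3}), the intervals
$J_{uv},K_{uv},K_{vu}$ meet pairwise. Hence they have a common point
$q_{uv}=q_{vu}$. Since $J_{uv}\subseteq[0,m_w]$ for $w\in\{u,v\}\cap T$, we may
take for $q_{uv}$ the right endpoint of $J_{uv}$ on affirmative edges, and the
left endpoint on negative edges. For each edge $e=\{u,v\}$, write $q_{uv}$ as a
convex combination of the endpoints, with weight $\lambda_e$ on the right one,
where $\lambda_e=1$ on affirmative edges and $\lambda_e=0$ on negative edges.

Apply Lemma~\ref{LEM:ARCS} twice with these weights: with $L=1$ and $a_v=y_v$,
and with $L=2R+1$ and $a_v=b_v$. Interpret the first circle as $A$, the second
as $\neg A$, and the union of the two arcs of $v$ as $B_v$. By logical
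independence, length defines a measure $\mu$. It satisfies $\mu(A)=1$,
$\mu(AB_v)=y_v$, $\mu(\neg AB_v)=b_v$, and $\mu(B_uB_v)=q_{uv}$ on every edge.
The last equality also holds for pairs containing $0$, because
$J_{0v}=\{y_v\}$. The remaining pairs carry vacuous intervals. Thus $\mu$
satisfies (\ref{EQ:LOCAL}).

\emph{Step 2.} We add the other measures. Let $(\nu_1,\ldots,\nu_k)$ represent
$\N$. Let $\nu_i^*$ be the image of $\nu_i$ under the map on constituents which
makes $B_v$ false for all $v\in T$ and leaves the other terms unchanged.
Consider the sequence
\[
(\nu_1^*,\ldots,\nu_k^*,\ \mu,\ \nu_1,\ldots,\nu_k).
\]
If $u\notin T$, then $\nu_i^*(A\vee B_u)=\nu_i^*(B_u)=\nu_i(B_u)$ for all $i$.
So the sequence gives $B_u$ the import $0$. For $v\notin T$ it gives $B_v|B_u$
the same value as $(\nu_1,\ldots,\nu_k)$ does. For $v\in T$ it gives $B_v|B_u$
the value $0$, which is allowed by (\ref{W4}).

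If $u\in T$, no $\nu_i^*$ charges $A\vee B_u$. So $\mu$ determines the import of
$B_u$, which is $1/(1+r_u)=t_u$, as well as all the values $p(B_v|A)=y_v$. If
$m_u>0$, then $\mu$ also determines $p(B_v|B_u)$, which lies in its interval by
(\ref{EQ:LOCAL}). If $m_u=0$, this value is determined by
$(\nu_1,\ldots,\nu_k)$, and again lies in its interval. By
Lemma~\ref{LEM:LAYERS}, $(y,t)$ is admissible. We have therefore established our
propagation rule.

\begin{theorem}\label{THM:MAIN}
Let $\N$ be a g-coherent balanced network on logically independent terms. A pair
$(y,t)\in[0,1]^n\times[0,1]^n$ is admissible if and only if it satisfies
(\ref{W1})--(\ref{W4}).
\end{theorem}

There is no need to try all possible sets $T$. Let $T^*$ be the set of those $v$
from which a path of links, possibly of length zero, leads to some $w$ with
$\tau_w>0$.

\begin{corollary}\label{COR:LP}
If the premises are g-coherent and $\N$ is balanced, then $\Sigma$ is a closed
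interval $[z',z'']$, and it is unchanged by requiring $T=T^*$. Its endpoints are
the values of two linear programs with at most $2n$ unknowns and $O(N+n)$
inequalities.
\end{corollary}
\begin{proof}
Let $(y,t)$ satisfy (W) and the constraints on the imports. By (\ref{W4}),
$T\supseteq T^*$. Replace $t_v$ by $0=\tau_v$ for all $v\notin T^*$. Each of the
conditions (\ref{W1})--(\ref{W3}) is kept, weakened, or dropped, and (\ref{W4})
holds by the definition of $T^*$. For $T=T^*$, the system (W) is linear in the
unknowns $y_v\in[0,1]$ and $r_v\geq0$, the latter for $v\in T^*$. The constraints
on the imports read $\tau_v(1+r_v)\leq1\leq\sigma_v(1+r_v)$. So $\Sigma$ is a
projection of a polyhedron, and the count follows from
Remark~\ref{REM:VOID}.\qed
\end{proof}

\begin{example}
Let $n=2$ and $B_1=B$, with the premises $p(C|B)=x$, $p(B|A)=y$, and $t_1=t$.
The graph is a single edge at most, $\N$ is g-coherent by
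Remark~\ref{REM:GCOH}, and $2\notin T^*$. If $t=0$, then (W) leaves $z=y_2$
free. If $t>0$, it reduces to $x(y+r_1)-r_1\leq z\leq1-y+x(y+r_1)$. As
$z\in[0,1]$, this is (\ref{EQ:GPS}).
\end{example}

\begin{theorem}\label{THM:BAL}
Every unbalanced graph, with its edge types, is the graph of a g-coherent
network for which some solution of (W) is not admissible.
\end{theorem}
\begin{proof}
Take a cycle which violates balance. Mark its affirmative edges $+$ and its
negative edges $-$, and mark its mixed edges so that the number of minus signs is
odd. Let $0<\varepsilon<1/n$. For an edge $\{u,v\}$ with $u<v$, put
$x=1-\varepsilon$ if it is marked $+$, $x=\varepsilon$ if it is marked $-$, and
$x=1/2$ otherwise. Assign to $B_v|B_u$ the interval $[x,1]$, $[0,x]$, or $[x,x]$,
according as the edge is affirmative, negative, or mixed. Leave all other
intervals vacuous. This network is g-coherent by Remark~\ref{REM:GCOH}, and the
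values $y_v=1/2$, $t_v=1$ $(v\geq1)$ satisfy (W).

Suppose that they are admissible, and take $\mu$ as in (\ref{EQ:LOCAL}). Within
$A$, the terms of an edge marked $+$ differ on a set of measure
$1-2\mu(B_uB_v)\leq\varepsilon$. Those of an edge marked $-$ agree on a set of
measure $2\mu(B_uB_v)\leq\varepsilon$. As $n\varepsilon<1$, in some constituent
the truth value changes exactly at the minus signs of the cycle. This is
impossible, since their number is odd.\qed
\end{proof}

\section{Precise imports: Computation of the probability bounds}
\label{SEC:PRECISE}
In this section $t$ is fixed. By Corollary~\ref{COR:LP}, this also covers
unassessed imports outside $T^*$, such as that of $C$ in (\ref{EQ:GPS}), which
can be set to $0$. We use a form of Knuth's generalization of Dijkstra's
algorithm \cite{knu77}.

\begin{lemma}\label{LEM:DIJ}
Let each vertex $v$ of a finite digraph carry a number $\ell_v$, and each arc
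$(u,v)$ a non-decreasing function $f_{uv}$ on $[\ell_u,\infty[$ with
$f_{uv}(s)\leq s$. Then the system $s_v\geq\ell_v$, $s_v\geq f_{uv}(s_u)$ has a
least solution. Each of its coordinates is obtained by composing the functions
along a simple path, starting from the number $\ell$ at its first vertex. With
$i$ vertices and $j$ arcs, it is found by $O(j+i\log i)$ operations and function
evaluations.
\end{lemma}
\begin{proof}
Start with the labels $s_v=\ell_v$. Repeatedly select an unselected vertex $u$
of largest label, and replace $s_v$ by $\max\{s_v,f_{uv}(s_u)\}$ for each arc
$(u,v)$ with $v$ unselected. The selected labels do not increase, so an arc to an
already selected vertex satisfies $s_v\geq s_u\geq f_{uv}(s_u)$. Thus the final
labels solve the system. By induction, each label comes from a simple path and
is a lower bound for every solution. Fibonacci heaps \cite{ft87} give the
operation count.\qed
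\end{proof}

\begin{theorem}\label{THM:ALG}
If the premises are g-coherent, $\N$ is balanced, and the imports are precise,
then $z'$ and $z''$ can be computed with $O(N+n\log n)$ arithmetic operations
and comparisons.
\end{theorem}
\begin{proof}
In (W), the pairs containing $0$ confine each $y_v$ to a closed interval
$I_v\subseteq[0,1]$. Each edge confines $(y_u,y_v)$ to a closed convex set
$Q_{uv}\subseteq[0,1]^2$, defined by a bounded number of linear inequalities.
There are no other conditions on $y$, and a solution exists.

First consider a single cluster, and replace $y_v$ by $1-y_v$ on one of its
classes. We claim that, for each of its edges,
\begin{equation}\label{EQ:DIAG}
(a,b)\in Q_{uv}\ \Longrightarrow\ (a,a)\in Q_{uv}\ \text{ and }\ (b,b)\in Q_{uv}.
\end{equation}
On a negative edge only (\ref{W2}) matters, and it holds whenever the original
variables sum to $1$. On an affirmative edge only (\ref{W1}) matters. There we
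may use the original variables, as both or neither are replaced. If (\ref{W1})
holds at $(a,b)$, then $\alpha_{uv}(s+r_u)\leq s+\min\{r_u,r_v\}$ for
$s=\min\{a,b\}$, and hence for all larger $s$. The same applies to $(v,u)$, which
proves (\ref{EQ:DIAG}).

By (\ref{EQ:DIAG}), $Q_{uv}$ has the same projection $P$ on both axes. Intersect
$I_u$ and $I_v$ with $P$, and do so for every edge of the cluster. For $a\in P$
let $f_{uv}(a)=\min\{b:(a,b)\in Q_{uv}\}$, so that $f_{uv}(a)\leq a$. This
function is convex and is least at the left endpoint of $P$, so it is
non-decreasing. Extend it as a constant to the right of $P$, and define $f_{vu}$
symmetrically. For $a,b\in P$ we have $(a,b)\in Q_{uv}$ if and only if
$b\geq f_{uv}(a)$ and $a\geq f_{vu}(b)$. Indeed, if these inequalities hold and,
say, $b\leq a$, then $(a,b)$ lies between $(a,f_{uv}(a))$ and $(a,a)$.

Apply Lemma~\ref{LEM:DIJ} with $\ell_v=\min I_v$. The resulting vector lies below
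an existing solution, so it respects the intervals $I_v$. It is therefore the
least solution for the cluster. Reflecting all variables preserves
(\ref{EQ:DIAG}) and gives the greatest solution. By convexity we obtain the
exact range of each variable of the cluster.

Now root at the cluster of $n$ the tree which contains it; the other trees do not
affect $y_n$. Take a leaf other than the root, joined to its parent by the mixed
edge $\{u,v\}$, with $u$ in the leaf. Compute the range $X$ of $y_u$ for the
leaf, intersect $I_v$ with $\{b:(a,b)\in Q_{uv}\text{ for some }a\in X\}$, and
delete the leaf. This eliminates its variables exactly, and the intersection
takes a bounded number of operations. When only the root remains, the range of
$y_n$ is $[z',z'']$. Each cluster has been processed once.\qed
\end{proof}

For affirmative networks the result is explicit. For a link $u\to v$ with
$u\in T$, put $c_{uv}=\alpha_{uv}r_u-\min\{r_u,r_v\}$. Let $\ell_0=1$ and
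$\ell_u=0$ for $u\notin T$. For the other $u$, let $\ell_u$ be the largest of $0$
and the numbers $c_{uv}/(1-\alpha_{uv})$, over the links $u\to v$ with
$\alpha_{uv}<1$.

\begin{theorem}\label{THM:FORMULA}
If the premises are g-coherent, $\N$ is affirmative, and the imports are precise,
then $z''=1$ and
\[
z'=\max\Big\{\ell_{v_0}\prod_{j=1}^k\alpha_{v_{j-1}v_j}
+\sum_{i=1}^k c_{v_{i-1}v_i}\prod_{j=i+1}^k\alpha_{v_{j-1}v_j}\Big\},
\]
where the maximum is over the simple paths $v_0\to\cdots\to v_k=n$, with
$k\geq0$ and $v_0,\ldots,v_{k-1}\in T$.
\end{theorem}
\begin{proof}
Put $f_{uv}(s)=\alpha_{uv}s+c_{uv}$. Then (\ref{W1}) says that
$y_v\geq f_{uv}(y_u)$ and $y_u\geq f_{uv}(y_u)$. If $\alpha_{uv}=1$, the second
condition does not involve $y$; like (\ref{W4}), it holds by g-coherence. If
$\alpha_{uv}<1$, it reads $y_u\geq c_{uv}/(1-\alpha_{uv})$. So
$f_{uv}(s)\leq s$ for $s\geq\ell_u$, and the admissible vectors $y$ are the
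solutions of the system of Lemma~\ref{LEM:DIJ} with all coordinates at most $1$.
One exists, so the least solution and $(1,\ldots,1)$ are both admissible. The
expression in braces is the composition of the $f_{uv}$ along the path, evaluated
at $\ell_{v_0}$. It bounds $y_n$ from below, and by Lemma~\ref{LEM:DIJ} the least
solution attains one of these bounds.\qed
\end{proof}

\begin{example}
The best path need not start at $A$. Let $n=3$, $t=(1/2,3/5,0)$,
$p(B_2|B_1)\geq4/5$, $p(C|B_1)\geq9/10$, and $p(C|B_2)\geq9/10$. Then
$\ell_1=2/3$ and $\ell_2=\ell_3=0$. The path $1\to3$ gives $1/2$, while
$1\to2\to3$ gives $z'=8/15$.
\end{example}

\section{Imprecise imports: The accuracy of the best chain}
\label{SEC:IMPRECISE}
In this section $\N$ is affirmative, with an arbitrary graph, and the imports are
only bounded from below: $t_v\geq\tau_v$, where $\tau_v=0$ is allowed. The unit
weight of Remark~\ref{REM:GCOH} shows that these premises are g-coherent and that
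$z''=1$. We compare the maximal uncertainty $1-z'$ of the conclusion with a
weighted form of Adams' sum of uncertainties \cite{ada75}. Let
\[
\theta_v=\max\{\alpha_{v_0v_1}\cdots\alpha_{v_{k-1}v_k}\tau_{v_k}:\
v=v_0\to\cdots\to v_k,\ k\geq0\}.
\]
Then $\theta_0=1$, $\theta_v\geq\tau_v$, $\theta_u\geq\alpha_{uv}\theta_v$, and
$T^*=\{v:\theta_v>0\}$. Put $M_v=1/\theta_v$ for $v\in T^*$, and let $M$ be the
largest of these numbers. Give each link $u\to v$ with $u\in T^*$ the length
$(1-\alpha_{uv})M_u$. Let $d_v\in[0,\infty]$ be the distance from $0$ to $v$
along such links, and put $U=d_n$. Thus $U$ is found by two shortest path
computations.

\begin{theorem}\label{THM:LOG}
Let $\N$ be affirmative and let the imports be bounded only from below. If
$U=\infty$, then $z'=0$. Otherwise
\[
\frac{U}{1+U+\ln\min\{1+nU,\,M\}}\ \leq\ 1-z'\ \leq\ U .
\]
\end{theorem}
\begin{proof}
\emph{The right inequality.} Let $(y,t)$ be admissible, with $t_v\geq\tau_v$ for
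all $v$, so that $T\supseteq T^*$. For a link inside $T^*$, (\ref{W1}) gives
$\alpha_{uv}(y_u+r_u)\leq y_u+r_v$, and hence $\alpha_{uv}(1+r_u)\leq1+r_v$.
Following a path which attains $\theta_u$, we get $m_u\leq1+r_u\leq M_u$ for
$u\in T^*$. For any link with $u\in T^*$, (\ref{W1}) also gives
\begin{equation}\label{EQ:STEP}
y_u-y_v\leq(1-\alpha_{uv})m_u .
\end{equation}
Summing along a shortest path, we obtain $1-y_n\leq U$.

\emph{The left inequality.} We may assume $U>0$. Fix a finite $\delta$ with
$0<\delta\leq U$. We construct a solution of (W) in which $y_v$ decreases
linearly with $\min\{d_v,\delta\}$. To leave room for this decrease, we keep
$1+r_v$ somewhat below $M_v$.

\emph{Step 1.} Let $1=W_0<\cdots<W_k=M$, with $k\leq n$, be the distinct values
of the $M_v$. Put
\[
\Delta_j=\min\{W_j-W_{j-1},\delta\}\quad(j\geq1),\qquad
H_j=1+\sum_{i=j+1}^k\frac{\Delta_i}{W_i}\quad(j\geq0).
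\]
Then $1\leq H_j\leq H_0$. The products $W_jH_j$ are non-decreasing, because
\[
W_jH_j-W_{j-1}H_{j-1}=(W_j-W_{j-1})H_{j-1}-\Delta_j\geq0 .
\]
If $M_v=W_j$, put $h_v=H_j$ and $g_v=M_vh_v$. For $v\notin T^*$ put
$g_v=\infty$. With $e_v=(\delta-d_v)^+$ and $c=1/(\delta+H_0)$, define
\[
y_v=c\,(H_0+e_v),\qquad r_v=c\,(g_v-H_0),\qquad t_v=1/(1+r_v).
\]
We have $y_0=1$, $r_0=0$, $y_v\in[0,1]$, $r_v\geq0$, and $T=T^*$. For $v\in T^*$,
\[
1+r_v=c\,(\delta+g_v)\leq c\,(\delta+M_vH_0)\leq M_v .
\]
Hence $t_v\geq\theta_v\geq\tau_v$ for all $v$.

\emph{Step 2.} We verify (W). Condition (\ref{W4}) holds since $T=T^*$. Let
$u\to v$ be a link with $u\in T^*$, and write $\alpha=\alpha_{uv}$. After
division by $c$, (\ref{W1}) reads
\[
\alpha(e_u+g_u)\leq\min\{e_u,e_v\}+\min\{g_u,g_v\}.
\]
Put $s=(e_u-e_v)^+$. As $e_u=\min\{e_u,e_v\}+s$, it suffices to show that
\begin{equation}\label{EQ:GOAL}
\alpha(s+g_u)\leq\min\{g_u,g_v\}.
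\end{equation}
From $d_v\leq d_u+(1-\alpha)M_u$ we get $s\leq\min\{(1-\alpha)M_u,\delta\}$. In
particular $s\leq(1-\alpha)g_u$, which gives (\ref{EQ:GOAL}) when $g_u\leq g_v$.

If $g_v<g_u$, then $v\in T^*$ and $M_v<M_u$. Put $a=M_u-M_v$ and
$b=M_v-\alpha M_u$. Both are non-negative, and $a+b=(1-\alpha)M_u$. The difference
$h_v-h_u$ is the sum of $\Delta_i/W_i$ over the $i$ with $M_v<W_i\leq M_u$. As
$\min\{\cdot,\delta\}$ is subadditive, $h_v-h_u\geq\min\{a,\delta\}/M_u$.
Therefore
\[
g_v-\alpha g_u=\alpha M_u(h_v-h_u)+b\,h_v\geq\alpha\min\{a,\delta\}+b
\geq\alpha\min\{a+b,\delta\}\geq\alpha s .
\]
This proves (\ref{EQ:GOAL}). By Theorem~\ref{THM:MAIN}, $(y,t)$ is admissible.
Since $e_n=0$, we get $1-z'\geq1-y_n=\delta/(\delta+H_0)$.

\emph{Step 3.} We estimate $H_0$. Put $\pi_j=1+\Delta_1+\cdots+\Delta_j$. Then
$\pi_j\leq W_j$ and $\pi_k\leq1+n\delta$, so
\[
H_0-1\leq\sum_{j=1}^k\frac{\pi_j-\pi_{j-1}}{\pi_j}\leq\ln\pi_k
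\leq\ln\min\{1+n\delta,M\}.
\]
If $U$ is finite, take $\delta=U$. Otherwise let $\delta\to\infty$.\qed
\end{proof}

So the ratio $U/(1-z')$ never exceeds $U+\ln(1+nU)+1$. For $0<U\leq1$ this is
the true worst case, up to an additive error of $2$.

\begin{theorem}\label{THM:SHARP}
For all $n\geq3$ and $\delta\in\,]0,1]$, there is an affirmative network on $n+1$
terms, with vacuous constraints on the imports, such that $U=\delta$ and
\[
\frac{U}{1-z'}\ \geq\ U+\ln(1+nU)-1 .
\]
\end{theorem}
\begin{proof}
Let $k=\lfloor(n-1)/2\rfloor$ and $W_j=1+j\delta$. We use the terms $D_0=A$,
$D_1,\ldots,D_k$, $E_1,\ldots,E_k$, and $C$, and one idle term if $n$ is even.
For $j=1,\ldots,k$ the premises are
\[
p(D_j|A)=p(D_{j-1}|E_j)=p(C|E_j)=1,\qquad p(E_j|D_j)\geq W_{j-1}/W_j .
\]
We use the terms themselves as indices. We have $M_{D_j}=W_j$ and
$M_{E_j}=W_{j-1}$. Each link $D_j\to E_j$ has length $\delta$, and all other
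links have length $0$. Hence $U=\delta$.

Take an admissible pair with $y_C=z'$, and put $\eta=1-z'$, which is positive by
Theorem~\ref{THM:LOG}. If $u\in T$ and $\alpha_{uv}=1$, then (\ref{W1}) says that
$y_u\leq y_v$ and $r_u\leq r_v$. Thus $y_{D_j}=1$, $y_{E_j}\leq1-\eta$, and
$r_{E_j}\leq r_{D_{j-1}}$. Put $\rho_j=m_{D_j}/W_j$, so that $\rho_0=1$. By
(\ref{W1}) for the link $D_j\to E_j$,
\[
W_{j-1}\rho_j\leq m_{E_j}\leq m_{D_{j-1}}-\eta=W_{j-1}\rho_{j-1}-\eta .
\]
Hence $\rho_k\leq1-\eta\sum_{j=0}^{k-1}1/W_j$. By (\ref{EQ:STEP}) for
$D_k\to E_k$, we also have $\eta\leq\delta\rho_k$. Combining the two,
\[
\frac{\delta}{\eta}\geq1+\delta+\sum_{j=1}^{k-1}\frac{\delta}{1+j\delta}
\geq1+\delta+\ln\frac{1+k\delta}{1+\delta}.
\]
Finally, $1+n\delta\leq3(1+k\delta)$, $1+\delta\leq2$, and $\ln6<2$.\qed
\end{proof}

\begin{remark}
The pair with $y_v=1$ and $t_v=\theta_v$ for all $v$ satisfies (W). So $\theta_v$
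is the best lower bound on the import of $B_v$. Since
$xy-(1-t)(1-x)/t\geq y-(1-x)/t$, iterating (\ref{EQ:GPS}) along a shortest path,
with these imports, gives a lower bound of at least $1-U$. In the network of
Theorem~\ref{THM:SHARP}, no path from $A$ gives more than $1-U$. Thus the two
theorems also determine the worst-case loss of this way of iterating Weak
Transitivity.
\end{remark}

\section{Weak transitivity in networks of (negated) defaults}\label{SEC:DEF}
As in \cite{gps15}, $H\normally E$ means $p(E|H)=1$, and $H\nnormally\neg E$
means $p(E|H)>0$. We write $\K\models_p A\normally C$ if every coherent
assessment satisfying the knowledge base $\K$ has $p(C|A)=1$. We allow import
assumptions between any two terms, by the following reduction.

\begin{remark}\label{REM:AUX}
For $\tau>0$, the premise $p(B_v|B_u\vee B_v)\geq\tau$ can be replaced by
$p(F|B_u)=p(F|B_v)=1$ and $p(B_v|F)\geq\tau$, where $F$ is a new term. In one
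direction, extend each representing measure by making $F$ true exactly when
$B_u\vee B_v$ is. In the other, let $\mu$ be the first measure which charges
$B_u\vee B_v$. Then $\mu(B_u\neg F)=\mu(B_v\neg F)=0$ and, as $\tau>0$, $\mu$ is
the first to charge $F$. So $\mu(B_v)\geq\tau\mu(F)\geq\tau\mu(B_u\vee B_v)$.
\end{remark}

Let $\K$ consist of sentences of the forms $B_u\normally B_v$,
$B_u\nnormally\neg B_v$, and $B_u\vee B_v\nnormally\neg B_v$, with $u\neq v$. For
each of them, draw an arrow from $u$ to $v$. The unit weight on
$B_0B_1\cdots B_n$ shows that $\K$ is p-consistent.

\begin{theorem}\label{THM:DEF}
For such a knowledge base, $\K\models_p A\normally C$ if and only if $\K$ contains
defaults $B_{v_0}\normally B_{v_1},\ldots,B_{v_{k-1}}\normally B_{v_k}$, with
$v_0=0$ and $v_k=n$, such that a path of arrows leads from each of
$v_1,\ldots,v_{k-1}$ to $0$.
\end{theorem}
\begin{proof}
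For $\varepsilon\in\,]0,1[$, replace each condition ``$>0$'' by
``$\geq\varepsilon$'' and apply Remark~\ref{REM:AUX}. This gives an affirmative
network with vacuous constraints on the imports. As $\K$ is finite, p-entailment
holds if and only if $z'=1$ for every $\varepsilon$. By Theorem~\ref{THM:LOG},
$z'=1$ if and only if $U=0$, that is, if and only if some path from $A$ to $C$
uses only links $u\to v$ with $\alpha_{uv}=1$ and $u\in T^*$. Such a path avoids
the new terms, whose only outgoing links have the bound $\varepsilon$, so it
consists of defaults of $\K$. An original term belongs to $T^*$ exactly when a
path of arrows leads from it to $0$.\qed
\end{proof}
With the single middle term $B$, the required arrow is supplied by
$A\vee B\nnormally\neg A$ or by $B\nnormally\neg A$. These are the two forms of
Modus Barbara in \cite[Theorems 4 and 6]{gps15}; for Weak Transitivity in
nonmonotonic logic see \cite{flm91}.

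\section{Concluding remarks}
For logically independent terms and g-coherent premises, the local conditions
(W) are complete precisely on balanced graphs. In affirmative networks, a single
chain gives the exact lower bound when the imports are precise. When the imports
are only bounded from below, iterating Weak Transitivity can overestimate the
uncertainty by a logarithmic factor, and the exact value is given by the linear
program of Corollary~\ref{COR:LP}. Theorem~\ref{THM:BAL} concerns the system (W)
only, and it does not exclude stronger rules for particular unbalanced graphs.
Such rules, compound conclusions, and logical relations among the terms are not
treated here.

\end{document}
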